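# PARTITION INVARIANCE OF PINOT: A SHORT PROOF FROM LEAST-SQUARES STABILITY

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

The neural operator PINOT fits a polynomial on each patch of a domain and processes the rescaled coefficients with measure-weighted attention. Its main theorem states that the predictions have a common limit under all admissible refinements of the patches and source points. The original proof uses an auxiliary sampling measure, a continuous projection, a parity argument, a perturbation estimate for normal equations, and a quadrature analysis. We give a self-contained proof based on one inequality and one identity. The inequality compares the fitted polynomial with the Taylor polynomial directly on the samples. The identity writes the error of a measure-weighted sum as an integral of pointwise errors. The same argument covers symmetric, clipped, and overlapping patches. It also removes the moment condition on the samples and requires two fewer derivatives.

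## 1 INTRODUCTION

A neural operator should give compatible predictions when one input function is discretized in different ways (Kovachki et al., 2023). A model that groups observations into patches has a second discretization to control, namely the patches themselves. The paper introducing PINOT (Anonymous, 2026), cited below as [P], proves that both choices are immaterial in the refinement limit. This is its Theorem 1, and the proof in [P] is the only one we know.

Much of that proof concerns the encoder. A coefficient of degree $m\le K$ on a patch of scale $h$ is divided by $h^m$, so fitting errors can be amplified by $h^{-K}$. To control them, [P] analyzes an ideal fit with respect to an auxiliary measure and treats the actual fit as a perturbation. It then assumes that the sample moments match the ideal moments to within $o(h^K)$.

However, the actual fit already reproduces every polynomial of degree at most $K$. Only the Taylor remainder contributes to its error, and that remainder is $o(h^K)$. No ideal fit is needed. The attention step also shortens once each token is compared with the limiting field on its whole patch, because the quadrature error and the feature error then become a single term. Both devices are standard in neighboring subjects, and Appendix B gives their sources.

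The paper makes three contributions:

- **A shorter proof.** Two elementary lemmas give the invariance theorem with uniform convergence. The first also gives the local expressivity theorem of [P].
- **Fewer assumptions.** We drop the moment, symmetry, parity, Lipschitz, and bounded-overlap conditions, and we replace $C^{K+2}$ regularity by $C^K$.
- **Sampling and rate guarantees.** Any fixed interpolation stencil suffices, as do logarithmically many random points per patch. With one more derivative and Lipschitz layers, the error is of first order in the patch scale.

## 2 METHODOLOGY

### 2.1 PROBLEM DEFINITION

Let $\Omega\subset\mathbb R^d$ be bounded and measurable, with $|\Omega|>0$. Fix a model $\mathcal G_\theta$ and an input field $v$. The model sees $v$ through the lifted field $L(x)=\mathrm{Lift}(x,v(x))$, sampled on a finite set $\mathbb X_{\rm src}\subset\Omega$.

A patch family $\mathcal P=\{P_i\}_{i=1}^M$ has centers $r_i$, scales $0<h_i\le1$, and masses $\mu_i>0$. For a partition, $\mu_i=|P_i|$. The sets $Q_i=\overline{P_i}\cap\overline\Omega$ cover $\Omega$, and we write $H=\max_i h_i$.

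Write the source points in $P_i$ as $r_i+h_i\xi_{i,j}$ for $1\le j\le n_i$, and set

$$
L_i(\xi)=L(r_i+h_i\xi),\qquad \|f\|_i^2=\frac1{n_i}\sum_{j=1}^{n_i}|f(\xi_{i,j})|^2. \tag{1}
$$

The problem is to show that, as $H\to0$, the prediction converges to a field that does not depend on the choice of patches and source points.

### 2.2 MODEL ARCHITECTURE

We recall the model of [P]. Let $\mathbb P_m$ denote the polynomials of total degree at most $m$, with $\mathbb P_{-1}=\{0\}$. Fix a basis $\{\psi_\alpha\}_{|\alpha|\le K}$ of $\mathbb P_K$ and positive numbers $g(0),\dots,g(K)$. Write $[p]_\alpha$ for the coefficient of $\psi_\alpha$ in $p$.

**Encoder.** In each channel, let $p_i\in\mathbb P_K$ minimize $\|L_i-p\|_i$. The normalized coefficients are

$$
\widetilde c^{\,\rm in}_{i,\alpha}=\frac{[p_i]_\alpha}{g(|\alpha|)\,h_i^{|\alpha|}}. \tag{2}
$$

**Transformer.** Starting from the array $(\widetilde c^{\,\rm in}_i,r_i)_{i\le M}$, a fixed finite sequence of operations produces output coefficients $\widetilde c^{\,\rm out}_{i,\alpha}$. There are two kinds of operation. A *tokenwise map* applies one function, the same for every $i$, to the $i$th entries of previously computed arrays. An *attention head* sends an array $(z_i)$ to

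$$
o_i=\frac{\sum_j\mu_j\,e^{s(z_i,z_j)}\,W_Vz_j}{\sum_j\mu_j\,e^{s(z_i,z_j)}},\qquad s(a,b)=\frac{(W_Qa)^\top W_Kb}{\sqrt{d_h}}, \tag{3}
$$

where the matrices $W_Q,W_K,W_V$ and the head dimension $d_h$ are fixed. Embeddings, encodings of the centers, normalizations, feed-forward layers, residual connections, and the mixing of heads are all tokenwise maps.

**Decoder.** With a learned output map $\mathrm{Proj}$, the local prediction is

$$
\widehat u_i(x)=\mathrm{Proj}\Bigg(\sum_{|\alpha|\le K}g(|\alpha|)\,h_i^{|\alpha|}\,\widetilde c^{\,\rm out}_{i,\alpha}\,\psi_\alpha\Big(\frac{x-r_i}{h_i}\Big)\Bigg),\qquad x\in Q_i. \tag{4}
$$

At a target point $x\in\Omega$, the model returns one of the values $\widehat u_i(x)$ with $x\in Q_i$. For overlapping patches, it returns a convex combination of them.

### 2.3 THEORETICAL ANALYSES

We use four assumptions.

- **(A1) Geometry.** We have $|x-r_i|\le\rho h_i$ on $P_i$. There are measurable functions $\chi_i\ge0$ on $\Omega$, vanishing outside $Q_i$, with $\sum_i\chi_i=1$ almost everywhere and $\mu_i=\int_\Omega\chi_i$. For a partition, take $\chi_i=\mathbf 1_{P_i}$.
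- **(A2) Basis.** For each $m\le K$, the functions $\psi_\alpha$ with $|\alpha|\le m$ span $\mathbb P_m$.
- **(A3) Regularity.** The field $L$ is $C^K$ on an open neighborhood of $\overline\Omega$. The tokenwise maps and $\mathrm{Proj}$ are continuous.
- **(A4) Stability.** For every $i$ and every $p\in\mathbb P_K$, we have $\|p\|_i^2\ge\gamma\sum_\alpha[p]_\alpha^2$.

A *stable refinement* is a sequence of pairs $(\mathcal P,\mathbb X_{\rm src})$ with $H\to0$ that satisfies (A1) and (A4) for fixed $\rho,\gamma>0$. The hypotheses of [P] imply (A2) and (A3), and every admissible refinement of [P] is stable (Appendix C.1). The following statements therefore contain Theorems 1 and 2 of [P].

**Theorem 1 (Source discretization and patch partition invariance).** *Assume (A2) and (A3). There is a continuous field $\widehat u_\theta(v)$ on $\overline\Omega$ such that, along every stable refinement,*

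$$
\max_i\ \sup_{x\in Q_i}\big|\widehat u_i(x)-\widehat u_\theta(v)(x)\big|\longrightarrow0. \tag{5}
$$

*In particular,*

$$
\mathcal G_\theta\big(\mathbb X_{\rm src},v|_{\mathbb X_{\rm src}},\mathbb X_{\rm tar};\mathcal P\big)\longrightarrow\widehat u_\theta(v)|_{\mathbb X_{\rm tar}}
$$

*in the maximum norm, uniformly over all target sets $\mathbb X_{\rm tar}\subset\Omega$.*

**Theorem 2 (Local expressivity).** *Assume (A2) and (A3). There is an invertible linear map $A$, determined by the basis and $g$, such that, along every stable refinement,*

$$
\max_i\ \sup_{x\in Q_i}\Big|\widetilde c^{\,\rm in}_i-A\big(D^\beta L(x)\big)_{|\beta|\le K}\Big|\longrightarrow0.
$$

The complete proofs are in Appendices C.1–C.4. They use Taylor's theorem, uniform continuity on compact sets, and the fact that an orthogonal projection does not increase length.

## 3 EVALUATION

### 3.1 Comparison with the Original Proof

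Table 1: **Steps of the two proofs.** Numbers in the middle column refer to [P].

| Step | Original proof | Present proof |
|---|---|---|
| Ideal fit | Auxiliary measure, expansion to order $K+1$, parity (Lemma 3) | Not needed |
| Actual fit | Perturbed normal equations and a moment condition (Proposition 5) | Inequality (7) |
| Attention | Quadrature, followed by perturbation of the features (Lemma 6, Proposition 7) | Identity (9) |
| Depth and decoder | Induction, and decay of the nonconstant terms (Corollary 8, Proposition 9) | The same two observations |
| Clipped patches | Modified estimate (Remark 4) | No separate case |
| Overlapping patches | Second quadrature argument (Proposition 15) | No separate case |

The longer route also gives a second-order coefficient estimate for symmetric patches, up to a sampling term [P, Eq. (54)]. Neither theorem asserts or requires that estimate, and we do not reprove it. Like [P], we analyze ordinary least squares, without the ridge term and rank limiting used in the implementation.

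### 3.2 Sampling Requirements

The three observations below show what (A4) asks of the source points. They are not used in the proofs. In each, the patches are cubes $r_i+h_i[-1,1]^d$ forming a partition, and $q=\dim\mathbb P_K$.

**A fixed stencil suffices.** Choose $q$ interior points of $[-1,1]^d$ at which interpolation from $\mathbb P_K$ is unique, and copy them into every patch. Then $\|\cdot\|_i$ is one fixed norm on $\mathbb P_K$, so (A4) holds. The stencil need not be symmetric.

**Logarithmically many random points suffice.** Draw at least $n$ independent uniform points in each patch. Let $2\gamma>0$ be the least eigenvalue of the Gram matrix of the basis under the uniform distribution on the cube, and let $B$ bound every $|\psi_\alpha\psi_\beta|$ there. If each empirical Gram entry is within $\gamma/q$ of its mean, the matrix error has norm at most $\gamma$, and (A4) follows.

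Hoeffding's inequality (Hoeffding, 1963) states that an average of $n$ independent variables in $[-B,B]$ deviates from its mean by more than $t$ with probability at most $2e^{-nt^2/(2B^2)}$. By a union bound, (A4) holds with probability at least $1-\delta$ whenever

$$
n\ge 2q^2B^2\gamma^{-2}\log(2Mq^2/\delta).
$$

For equal patches of scale $h$ and fixed $\delta$, this is $O(\log(1/h))$ points per patch. The regime suggested in [P, Eq. (37)] is $n\gg h^{-2K}$.

**Full rank alone does not suffice.** Take $d=2$, $K=1$, $g=1$, the basis $(1,\xi_1,\xi_2)$, and $L(x)=x_1^2$. Sample each patch at the three noncollinear points $r_i+y$ with $y=0$ and $y=(\pm h_i/2,\,h_i^2/4)$. At these points $y_1^2=y_2$, so the fitted affine function is $r_{i,1}^2+2r_{i,1}y_1+y_2$. The normalized coefficient of $\xi_2$ thus equals $1$ at every scale. Along a stable refinement it tends to $\partial_2L=0$, by Lemma 3. A model that outputs this coefficient has two different limits.

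## 4 CONCLUSION

Partition invariance of PINOT follows from two facts. A stable least-squares fit is as accurate as the Taylor polynomial, up to a constant, and a measure-weighted sum preserves uniform approximation on patches. These facts prove the theorem for all the patch geometries considered in [P], with stability as the only condition on the source points.

## AI USE STATEMENT

This paper was written by an AI system. The proofs have not been formally verified.

## A Notation

Table 2: Symbols used in the proofs.

| Symbol | Meaning |
|---|---|
| $r_i,\ h_i,\ \mu_i$ | Center, scale, and mass of patch $i$ |
| $H$ | Largest patch scale |
| $Q_i,\ \chi_i$ | Closed patch within $\overline\Omega$, and its weight function |
| $L_i,\ p_i,\ t_i$ | Rescaled field, its least-squares fit, and its Taylor polynomial |
| $\lVert\cdot\rVert_i$ | Root mean square over the samples of patch $i$ |
| $[p]_\alpha$ | Coefficient of $\psi_\alpha$ in $p$ |
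| $a_i\rightsquigarrow a$ | Uniform convergence on patches, Eq. (6) |

## B Related Work

### B.1 Local Polynomial Fitting

Subtracting a Taylor polynomial from a stable scheme that reproduces polynomials is a classical argument. It underlies the error analysis of moving least squares (Levin, 1998) and of the resulting derivative estimates (Mirzaei et al., 2012; Davydov & Schaback, 2016). It also gives the bias bound for local polynomial regression under a least-eigenvalue condition like (A4) (Tsybakov, 2009, Section 1.6). Lemma 3 is this argument in the basis used by PINOT.

Obtaining stability from concentration of a random Gram matrix is also standard (Cohen et al., 2013). Tapiro-Moshe et al. (2026) study moving least squares with random samples.

### B.2 Continuum Limits of Attention

Kovachki et al. (2023) and Calvello et al. (2025) formulate attention as an integral operator, and Berner et al. (2025) discretize it with quadrature weights. Regarding finite arrays as step functions, so that convergence reduces to continuity, is familiar from graphon networks (Ruiz et al., 2020) and is developed in general by Levin et al. (2025).

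The closest precedent we know for our transformer step is Furuya et al. (2026, Appendix D.5). They propagate uniform convergence of token step paths through causal attention on uniform time grids. Lemma 4 applies the same idea to weighted patches.

### B.3 Relation to PINOT

The model, both theorems in their original form, the limiting field, the decoder argument, and the use of a partition of unity for overlaps are due to [P]. That paper also uses Taylor expansion and polynomial reproduction, but applies them to the ideal fit. Its Remark 4 notes that symmetry affects only the rate. In that nonsymmetric variant, choosing the empirical measure as the auxiliary measure would make the moment error vanish. However, [P] does not make this choice and retains the error in its Eq. (64).

Our contribution is the reduction of the whole theorem to the two lemmas below, together with the weaker assumptions that result. No cited result is used in their proofs.

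## C Theoretical Analysis

### C.1 Setting and Assumptions

**The original hypotheses imply ours.** Equation numbers in this list refer to [P].

- Affine and clipped patches lie in $r_i+h_i\widehat P$ for a bounded reference set $\widehat P$ (Eqs. 10 and 16), so we may take $\rho=\sup_{\xi\in\widehat P}|\xi|$. For a partition up to null sets (Eq. 11), the indicators of the patches satisfy (A1). For overlapping patches, Eqs. 127 and 130 supply $\chi_i$ and $\mu_i$.
- Assumption (A2) is Eq. 19.
- Assumption (A3) follows from the conditions after Eq. 21. These require $L\in C^{K+2}$, continuous learned maps and positional encodings, and a positive constant in the normalization layers.
- Assumption (A4) is the bound on the empirical Gram matrix in Eq. 33.

**Convergence on patches.** Fix a stable refinement and suppress its index. Every $o(1)$ and $O(\cdot)$ below is uniform over the patches and over the points in them. For an array $(a_i)$ and a *continuous* field $a$ on $\overline\Omega$, write

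$$
a_i\rightsquigarrow a\qquad\text{if}\qquad\max_i\ \sup_{x\in Q_i}|a_i-a(x)|\longrightarrow0. \tag{6}
$$

For example, $r_i\rightsquigarrow\mathrm{id}$ by (A1).

When (6) holds, all the values $a_i$ and $a(x)$ eventually lie in one closed ball. A continuous map $f$ is uniformly continuous on that ball, so $f(a_i)\rightsquigarrow f\circ a$. The relation is also preserved by concatenation of arrays. Finally, it is preserved by division by a scalar array whose limit is positive, since that limit has a positive minimum on $\overline\Omega$.

### C.2 Limit of the Scale-Normalized Coefficients

Define the homogeneous Taylor terms of $L$ at $x$, and a continuous coefficient field, by

$$
T_{m,x}(\xi)=\sum_{|\beta|=m}\frac{D^\beta L(x)}{\beta!}\,\xi^\beta,\qquad c^{\rm in}_\alpha(x)=\frac{[T_{|\alpha|,x}]_\alpha}{g(|\alpha|)}.
$$

**Lemma 3 (Coefficient limit).** *We have $\widetilde c^{\,\rm in}_i\rightsquigarrow c^{\rm in}$.*

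*Proof.* Consider one channel. Each $Q_i$ is nonempty because $\mu_i>0$, so the ball of radius $\rho h_i$ about $r_i$ lies within distance $2\rho H$ of $\overline\Omega$. For small $H$, all these balls therefore lie in one compact set on which the derivatives of $L$ through order $K$ are bounded and uniformly continuous. By Taylor's theorem, the polynomial $t_i=\sum_{m=0}^Kh_i^mT_{m,r_i}$ satisfies $|L_i(\xi)-t_i(\xi)|=o(1)\,h_i^K$ for $|\xi|\le\rho$.

Least squares is an orthogonal projection of the sample values, and it fixes $t_i$. It thus sends $L_i-t_i$ to $p_i-t_i$. With (A4), this gives

$$
\sqrt\gamma\,\big|[p_i-t_i]_\alpha\big|\ \le\ \|p_i-t_i\|_i\ \le\ \|L_i-t_i\|_i\ =\ o(1)\,h_i^K. \tag{7}
$$

By (A2), $[T_{m,r_i}]_\alpha=0$ when $m<|\alpha|$. Dividing (7) by $h_i^{|\alpha|}\ge h_i^K$, we obtain, for $x\in Q_i$,

$$
\frac{[p_i]_\alpha}{h_i^{|\alpha|}}=\sum_{m=|\alpha|}^Kh_i^{m-|\alpha|}\,[T_{m,r_i}]_\alpha+o(1)=[T_{|\alpha|,x}]_\alpha+o(1). \tag{8}
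$$

The last step holds because the terms with $m>|\alpha|$ are $O(H)$ and $|x-r_i|\le\rho H$. Now divide by $g(|\alpha|)$. □

### C.3 Limit of Measure-Weighted Sums

**Lemma 4 (Weighted sums).** *If $z_i\rightsquigarrow z$ and $F$ is a continuous scalar- or vector-valued function of two tokens, then*

$$
\sum_j\mu_jF(z_i,z_j)\ \rightsquigarrow\ \int_\Omega F\big(z(\cdot),z(y)\big)\,dy.
$$

*Proof.* The function $F$ is uniformly continuous on bounded sets, so the integral is a continuous field. Since $\mu_j=\int_\Omega\chi_j$ and $\sum_j\chi_j=1$ almost everywhere,

$$
\sum_j\mu_jF(z_i,z_j)-\int_\Omega F\big(z(x),z(y)\big)\,dy
=\sum_j\int_\Omega\chi_j(y)\Big(F(z_i,z_j)-F\big(z(x),z(y)\big)\Big)\,dy. \tag{9}
$$

Let $x\in Q_i$. Wherever $\chi_j(y)\ne0$ we have $y\in Q_j$, so the difference in parentheses is $o(1)$ by uniform continuity. The weights are nonnegative and have total mass $|\Omega|$. Hence the right-hand side is $o(1)$. □

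### C.4 Proofs of Theorems 1 and 2

*Proof of Theorem 1.* By Lemma 3, $(\widetilde c^{\,\rm in}_i,r_i)\rightsquigarrow(c^{\rm in},\mathrm{id})$. Tokenwise maps preserve this kind of convergence because they are continuous. Attention heads preserve it too: Lemma 4 applies to the numerator and denominator of (3), with $F(a,b)=e^{s(a,b)}W_Vb$ and $F(a,b)=e^{s(a,b)}$, and the limiting denominator is positive.

After finitely many operations, we obtain $\widetilde c^{\,\rm out}_i\rightsquigarrow c^{\rm out}$. The field $c^{\rm out}$ is computed from $(c^{\rm in},\mathrm{id})$ by the same operations, with integrals in place of weighted sums. It therefore does not depend on the refinement.

In (4), the coefficients $\widetilde c^{\,\rm out}_{i,\alpha}$ are bounded and $|x-r_i|/h_i\le\rho$. Each term with $\alpha\ne0$ is thus $O(H)$. Since $\psi_0$ is constant by (A2), the argument of $\mathrm{Proj}$ equals $g(0)\psi_0\,c^{\rm out}_0(x)+o(1)$. Uniform continuity of $\mathrm{Proj}$ on bounded sets gives (5), with

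$$
\widehat u_\theta(v)(x)=\mathrm{Proj}\big(g(0)\,\psi_0\,c^{\rm out}_0(x)\big). \tag{10}
$$

The prediction at any target point $x$ is a convex combination of values $\widehat u_i(x)$ with $x\in Q_i$, so its error is at most the left-hand side of (5). □

*Proof of Theorem 2.* Let $A$ be the linear map $(D^\beta L(x))_{|\beta|\le K}\mapsto c^{\rm in}(x)$ defined by the formulas of Appendix C.2. Lemma 3 gives the convergence. As $A$ acts between spaces of equal dimension, it remains to prove injectivity. If $[T_{m,x}]_\alpha=0$ for all $|\alpha|=m$, then $T_{m,x}\in\mathbb P_{m-1}$ by (A2). But $T_{m,x}$ is homogeneous of degree $m$, so it is zero, and all derivatives of order $m$ vanish at $x$. □

### C.5 Extension to a Convergence Rate

**Corollary 5 (First-order convergence).** *In Theorem 1, suppose also that $L$ is $C^{K+1}$ near $\overline\Omega$ and that the tokenwise maps and $\mathrm{Proj}$ are locally Lipschitz. Then the error in (5) is $O(H)$.*

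*Proof.* The Taylor remainder in (7) is now $O(h_i^{K+1})$, and $D^\beta L(x)-D^\beta L(r_i)=O(H)$ for $x\in Q_i$ and $|\beta|\le K$. Thus (8) holds with error $O(H)$, and we also have $|r_i-x|\le\rho H$. Every later step applies a tokenwise map, one of the two functions $F$, a division with denominator bounded away from zero, or $\mathrm{Proj}$. Each of these is Lipschitz on the compact set where it is used, so it preserves an $O(H)$ error. Identity (9) multiplies such an error by at most $|\Omega|$, and the nonconstant terms of (4) add $O(H)$. □
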